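# Almost Every Adversary Is Easy: Polylogarithmic Regret and a Generic Classification of Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial monitoring models online decisions whose losses are seen only through indirect signals. Nontrivial learnable finite games have adversarial regret $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$. Best-of-both-worlds algorithms reduce this to $O(\log T)$ when the outcomes are i.i.d. or nearly so. We show that polylogarithmic regret is also the typical behavior in adversarial environments. Fix any outcome sequence, and replace an arbitrarily small random fraction $\sigma$ of it by draws from a distribution $\mu$. For almost every $\mu$, our algorithm has regret at most $O(1)$, $(\log T)^{1+o(1)}$ or $(\log T)^{2+o(1)}$, according to the observability of the game. Averaged over $\mu$, the respective bounds are $\log T/\sigma$, $\log^2T/\sigma$ and $T^{1/3}/\sigma$. The best action may change infinitely often. Matching lower bounds turn these results into a classification of all finite games. The algorithm knows only the game, and it retains the minimax adversarial rate and logarithmic stochastic regret.

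## 1. Introduction

A finite partial monitoring (PM) game $\mathcal G=(\mathcal L,\Phi)$ consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t$ an adversary chooses a distribution $\nu_t$ over the $d$ outcomes. It may be a point mass and may depend on the past. The learner chooses an action $A_t\in[k]$, an outcome $x_t\sim\nu_t$ is drawn, and the learner sees only $\Phi_{A_tx_t}$. With $\ell_a$ the $a$-th row of $\mathcal L$, the (pseudo-)regret is
$$\mathsf{Reg}_T=\max_{b\in[k]}\mathbb E\sum_{t=1}^T\langle\ell_{A_t}-\ell_b,\nu_t\rangle .$$

The minimax regret of a nontrivial game is of order $\sqrt T$ if the game is locally observable, $T^{2/3}$ if it is only globally observable, and $T$ otherwise (Bartók et al., 2014; Lattimore & Szepesvári, 2020a). In the first two classes, logarithmic regret is possible when $\nu_t$ is constant (Komiyama et al., 2015).

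Best-of-both-worlds (BOBW) algorithms give both guarantees at once. Tsuchiya, Ito & Honda (2024) used hybrid regularizers and exploration by optimization to obtain $O(\log T)$ stochastic regret with adversarial robustness in both classes. Tsuchiya & Ito (2024) sharpened the globally observable case. These results also tolerate corruption of total size $C$, at a cost that grows as $C^{1/2}$ or $C^{2/3}$.

These fast rates rest on one action being best essentially all the time. If the outcome distribution keeps drifting from one optimal action to another, then $C$ is linear in $T$ and the bounds fall back to the minimax rate. Is polynomial regret the usual price of such an environment, or does it require a precisely tuned one?

To answer this, let the adversary fix an arbitrary sequence of distributions $(\lambda_t)_{t\ge1}$, for example point masses. For $\sigma\in(0,1]$ and a distribution $\mu$, the *perturbed environment* is
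$$\nu_t=(1-\sigma)\lambda_t+\sigma\mu . \tag{1}$$
We write $\mathsf{Reg}_T(\mu)$ for the regret in this environment. When $\sigma=0.01$, the adversary controls 99% of the rounds. Its only handicap is that its sequence is not tuned to $\mu$.

**Table 1.** Regret in perturbed environments, omitting game-dependent constants. The order of a game is defined in Section 2. Theorem 1 gives the precise upper and lower bounds.

| Order and observability | Example | Previous bound | **Almost every $\mu$** | **Mean over $\mu$** |
|---|---|---|---|---|
| 0, local | full information | $\sqrt T$ | $O(1)$ | $\log(\sigma^2T)/\sigma$ |
| 1, local | bandits | $\sqrt T$ | $(\log T)^{1+o(1)}$ | $\log^2(\sigma^2T)/\sigma$ |
| 2, global | label-efficient prediction | $T^{2/3}$ | $(\log T)^{2+o(1)}$ | $T^{1/3}/\sigma$ |
| $\infty$, neither | no feedback | linear | can be linear | linear |

**Contributions of this paper.** We classify all finite games in perturbed environments, including degenerate games and games with duplicate actions (Table 1). The three learnable classes are separated by the exponent of $\log T$. In particular, a generic adversary can force $\log^2T$ regret in games of order 2, although a stochastic one forces only $\log T$.

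The upper bounds follow from a bound for individual sequences (Theorem 2). Split time into dyadic blocks, and let $\Delta_j$ be the gap between the two best actions on block $j$, *whichever actions these are*. In locally observable games we prove
$$\mathsf{Reg}_T\lesssim1+\sum_{j<\lfloor\log_2T\rfloor}\min\{2^{j/2},\,1/\Delta_j\}.$$
No assumption relates different blocks or restricts the sequence inside a block.

The proof does not use the self-bounding technique. A gap in one block lets the learner earn negative regret against every action but one. The algorithm estimates this credit and spends it in the next block. For locally observable games we also construct surrogate bandit losses. Tsuchiya, Ito & Honda (2024) had identified the lack of surrogate losses as an obstacle to reductions in PM. Appendix A discusses related work and the sources of our tools.

## 2. Preliminaries

**Notation.** The probability simplex in $\mathbb R^d$ is $\mathcal P_d$. The relation $\lesssim$ hides a factor depending only on the game. The symbol $C_0$ denotes an absolute constant that may change between occurrences. Expectation given the past and $\nu_t$ is $\mathbb E_t$.

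### 2.1 Basic Concepts in Partial Monitoring

The cell $\mathcal C_a$ is the set of $\nu\in\mathcal P_d$ for which action $a$ is optimal. Let $\Pi$ contain one action for each loss vector whose cell has dimension $d-1$. These cells cover $\mathcal P_d$, so it suffices to compete with $\Pi$. Let $K=|\Pi|$. We assume $K\ge2$, since otherwise zero regret is possible.

Actions $a,b\in\Pi$ are *neighbors*, written $a\sim b$, if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$. Put
$$N_a=\{c:\ell_c=\ell_a\},\qquad N_{ab}=\{c:\ell_c\text{ lies on the segment }[\ell_a,\ell_b]\}.$$
We use two standard facts (Lattimore & Szepesvári, 2020a, Chapter 37).

- **(F1)** For $a\in\Pi$, we have $\mathcal C_a=\{\nu\in\mathcal P_d:\langle\ell_b-\ell_a,\nu\rangle\ge0\text{ for all }b\sim a\}$. The neighbor graph is connected.
- **(F2)** If $a\sim b$, then $\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c$ if and only if $c\in N_{ab}$.

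A set $N\subseteq[k]$ *observes* $(a,b)$ if some $w_{ab}:[k]\times\Sigma\to\mathbb R$, vanishing outside $N\times\Sigma$, satisfies
$$\sum_cw_{ab}(c,\Phi_{cx})=\mathcal L_{bx}-\mathcal L_{ax}\quad\text{for all }x\in[d].$$

**Definition.** The *order* $r$ of a game is given by the first of the following conditions that holds for every ordered pair of neighbors $(a,b)$.

- $r=0$: the set $N_a$ observes $(a,b)$.
- $r=1$: the set $N_{ab}$ observes $(a,b)$.
- $r=2$: the set $[k]$ observes $(a,b)$.

If none holds, then $r=\infty$. Thus $r\le1$ is local observability and $r\le2$ is global observability.

When $r\le2$, fix such functions $w_{ab}$ and set
$$\kappa=\max\Big\{1,\ 2K\max_{a\sim b}\sum_c\max_{\varphi\in\Sigma}|w_{ab}(c,\varphi)|\Big\}.$$
Given a rooted spanning tree of the neighbor graph, summing these functions along the path from $b$ to the root gives functions $G_b$ with
$$\sum_cG_b(c,\Phi_{cx})=\mathcal L_{bx}-\mathcal L_{\mathrm{root},x},\qquad\sum_c\max_{b,\varphi}|G_b(c,\varphi)|\le\kappa/2. \tag{2}$$

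### 2.2 Block Gaps

Block $j\ge0$ is $I_j=\{2^j,\dots,2^{j+1}-1\}$. An action $a\in\Pi$ *leads block $j$ by $\delta$* if
$$\sum_{t\in I_j}\langle\ell_b-\ell_a,\nu_t\rangle\ge\delta2^j\quad\text{for all }b\in\Pi\setminus\{a\}.$$
The *block gap* $\Delta_j\ge0$ is the largest amount by which some action leads block $j$.

## 3. Regret Bounds

Throughout, probabilities and expectations over $\mu$ refer to the uniform distribution on $\mathcal P_d$. Define
$$F_0=\frac{\log(e+\sigma^2T)}{\sigma},\qquad F_1=\frac{\log^2(e+\sigma^2T)}{\sigma},\qquad F_2=\frac{T^{1/3}}{\sigma}.$$

**Theorem 1 (Classification).** *Consider a game of order $r$.*

*(a) If $r\le2$, there is an algorithm, depending only on the game, with the following guarantees for every $\sigma\in(0,1]$ and every sequence $(\lambda_t)$. For all $T$, we have $\mathbb E_\mu\mathsf{Reg}_T(\mu)\lesssim F_r$. For almost every $\mu$, as $T\to\infty$,*
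$$\mathsf{Reg}_T(\mu)\le O\big((\log T)^r(\log\log T)^{3r}\big).$$

*(b) If $r\le2$, there is a sequence $(\lambda_t)$ on which every algorithm has $\mathbb E_\mu\mathsf{Reg}_T(\mu)\gtrsim F_r$. This holds whenever $\sigma^2T$ (for $r\le1$) or $\sigma^3T$ (for $r=2$) exceeds a game-dependent constant.*

*(c) If $r\in\{1,2\}$ and $\sigma\in(0,1)$, there is a sequence $(\lambda_t)$ such that, for every algorithm,*
$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_T(\mu)}{(\log T)^r}>0$$
*on a set of $\mu$ of positive measure. If $r=\infty$, the same holds with $T$ in the denominator.*

The lower bounds hold even for algorithms that know $\sigma$ and $(\lambda_t)$. They are proved in Appendix D. For the $\log^2T$ bound, the adversary sweeps slowly toward a tie, taking one step per block. Whatever the perturbation, it then passes within $O(1/\log T)$ of the tie, and the learner needs $\Omega(\log^2T)$ costly observations to tell when.

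The upper bounds follow from the next theorem. With $1/0=\infty$, let
$$f_0(n,\delta)=\min\Big\{\sqrt n,\frac1{\delta^2\sqrt n}\Big\},\quad f_1(n,\delta)=\min\Big\{\sqrt n,\frac1\delta\Big\},\quad f_2(n,\delta)=\min\Big\{n^{2/3},\frac1{\delta^2}\Big\}.$$

**Theorem 2 (Block-gap bound).** *For every game of order $r\le2$, one algorithm has the following guarantee against every adaptive adversary. Fix any $a_j^*\in\Pi$ and $\delta_j\in[0,1]$, and let $E_j$ be the event that $a_j^*$ leads block $j$ by $\delta_j$. Then, for all $T$,*
$$\mathsf{Reg}_T\lesssim1+\sum_{j<\lfloor\log_2T\rfloor}\Big(f_r(2^j,\delta_j)+f_r(2^j,0)\,\mathbb P(E_j^c)\Big).$$
*In particular, for every fixed sequence $(\nu_t)$,*
$$\mathsf{Reg}_T\lesssim1+\sum_{j<\lfloor\log_2T\rfloor}f_r(2^j,\Delta_j). \tag{3}$$
*For $r\in\{1,2\}$, the hidden factor is at most $C_0K\kappa^2$.*

**Remark 1.** The algorithm is a BOBW algorithm. Taking $\delta_j=0$ gives the minimax rate. Now let $r\in\{1,2\}$, let $\nu^*$ have gap $\Delta>0$ among the actions of $\Pi$, and put $C=\mathbb E\sum_{t\le T}\|\mathcal L(\nu_t-\nu^*)\|_\infty$. Take $a_j^*$ optimal for $\nu^*$ and $\delta_j=\Delta/2$. Markov's inequality gives $\mathbb P(E_j^c)\le4C/(\Delta2^j)$, and hence
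$$\mathsf{Reg}_T\lesssim\Delta^{-r}\log(eT)+(C/\Delta)^{r/(r+1)}.$$

**Proof of Theorem 1(a) from Theorem 2.** If $\Delta_j\le x$, then two distinct actions $a,b\in\Pi$ have average losses within $x$ of each other on block $j$. By (1), their difference is a constant plus $\sigma\langle\ell_a-\ell_b,\mu\rangle$. This function of $\mu$ is not constant on $\mathcal P_d$, so $\langle\ell_a-\ell_b,\mu\rangle$ has a bounded density. Therefore
$$\mathbb P_\mu(\Delta_j\le x)\lesssim x/\sigma\quad\text{for all }j\text{ and }x\ge0. \tag{4}$$

Integrating this tail bound with $n=2^j$ gives
$$\mathbb E_\mu f_r(n,\Delta_j)\lesssim\begin{cases}\min\{\sqrt n,\ 1/\sigma\}&r=0,\\ \min\{\sqrt n,\ \log(e+\sigma^2n)/\sigma\}&r=1,\\ n^{1/3}/\sigma&r=2.\end{cases}$$
Summing over $j$ in (3) proves the bounds on the mean.

By (4) and the Borel–Cantelli lemma, almost surely $\Delta_j\ge j^{-2}$ for all large $j$. For $r=0$, the series in (3) then converges.

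For $r\ge1$, let $J=2^i$. By (4), we have $\max_{j<J}\Delta_j^{-1}\le Ji^2$ except with probability $O(i^{-2})$. Also $\sum_{j<J}\min\{\Delta_j^{-1},Ji^2\}$ has mean $O(Ji)$, so it exceeds $Ji^3$ with probability $O(i^{-2})$. Borel–Cantelli and monotonicity in $J$ give $\sum_{j<J}\Delta_j^{-1}=O(J\log^3J)$ almost surely. Finally, use $\sum_j\Delta_j^{-r}\le(\sum_j\Delta_j^{-1})^r$ in (3). ∎

The result is simple to state for ordinary bandits.

**Corollary 3.** *Fix any sequence of loss vectors in $[0,1]^K$ for a $K$-armed bandit. Add to each arm a fee, drawn once, independently and uniformly from $[0,\sigma]$, where $\sigma\le1$. One algorithm, which sees only the total loss of the arm it pulls, has mean regret $O(K^2\log^2T/\sigma)$. For almost every fee vector, its regret is $O(\log T(\log\log T)^3)$.*

The proof is in Section 5.1.

**Remark 2.** It matters that $\mu$ is drawn once and that the sequence does not depend on it. For small $\sigma$, an adversary who knows $\mu$ can cancel it. If $\mu$ is redrawn in every round, the adversary can cancel its mean. In both cases the usual near-tie instances restore the minimax rate.

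## 4. Carrying Gaps Across Blocks with a Hybrid Regularizer

This section gives a common algorithm for $r\in\{1,2\}$. All vectors are indexed by $\Pi$, and $\mathcal P_\Pi$ is the simplex over $\Pi$.

### 4.1 Proposed Algorithm

Let $\alpha=r/(r+1)$. We use follow-the-regularized-leader (FTRL) with a hybrid of the Tsallis entropy and its complement,
$$h(q)=\sum_b\big(q_b^\alpha+(1-q_b)^\alpha-1\big).$$

The algorithm keeps a *credit* $W_b\ge0$ for each action, initially zero. The quantity $2W_b$ estimates the negative regret that is held in reserve against $b$. Within a block of length $n$ we number the rounds $1,\dots,n$, and we set
$$u(x)=\kappa^2(n/x)^r,\qquad\bar\Gamma=(K\kappa^2n^r)^{1/(r+1)},\qquad\beta=64(\kappa^2n^r)^{1/(r+1)}.$$
The block is *short* if $n<64\bar\Gamma$, that is, if $n<64^{r+1}K\kappa^2$. In short blocks the learner plays arbitrarily and the credits stay zero.

**Algorithm 1** (a block that is not short).

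1. Choose $a\in\arg\min_bW_b$. Define $\Gamma>0$ and $S>0$ as the unique solutions of
$$\Gamma=1+\sum_{b\ne a}u(W_b+\Gamma),\qquad Ku(S)=\Gamma.$$
2. Set $X_a=0$ and $X_b=\min\{W_b+\Gamma,S\}$ for $b\ne a$. Put $Z_1=X$.
3. For $t=1,\dots,n$, let $\beta_t=\beta(2-t/n)$ and compute
$$q_t=\arg\min_{q\in\mathcal P_\Pi}\{\langle q,Z_t\rangle-\beta_th(q)\}.$$
A sampling rule chooses a bonus vector $\eta_t\ge0$, plays $A_t$, and forms a loss estimate $\hat y_t$. Set $z_t=\hat y_t-\eta_t$ and $Z_{t+1}=Z_t+z_t$.
4. Let $H_b=\sum_t\eta_{tb}$. The credits $W'$ for the next block are given by
$$Y_b=H_b+Z_{n+1,b}-\min_cZ_{n+1,c},\qquad W_b'=(W_b+\Gamma+Y_b)/2.$$

The number $\Gamma$ will be the net cost of the block. It is small when all actions but one have large credit. Since $Ku(\bar\Gamma)=\bar\Gamma\ge1$, the definitions imply
$$1\le\Gamma\le2\bar\Gamma\le n/32,\qquad\sum_{b\ne a}u(X_b)\le2\Gamma. \tag{5}$$

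Let $D$ be the Bregman divergence of $-h$. The stability term is
$$\mathcal S_t=\max_{q\in\mathcal P_\Pi}\{\langle q_t-q,z_t\rangle-\beta D(q,q_t)\}.$$
We require three properties of the sampling rule.

- **(S1)** $\mathbb E_t\hat y_{tb}=\langle\ell_b,\nu_t\rangle-o_t$, where $o_t$ does not depend on $b$.
- **(S2)** $\displaystyle\mathbb E_t\langle\ell_{A_t},\nu_t\rangle-\sum_bq_{tb}\langle\ell_b,\nu_t\rangle+\langle q_t,\eta_t\rangle+\mathbb E_t\mathcal S_t\le\frac{\beta h(q_t)+3\Gamma}{n}$.
- **(S3)** Put $M_b=\sum_t(\hat y_{tb}-\mathbb E_t\hat y_{tb})$ and $\zeta_b=(|M_b|-H_b)_+/S$. Given the history before the block, $\mathbb E\zeta_b^2\le4$.

The left side of (S2) is the objective of exploration by optimization, with a bonus added. Sections 5 and 6 verify these properties using the following lemma, which is proved in Appendix B.

**Lemma 4.** *For $q\in\mathcal P_\Pi$, put $s_b=\min\{q_b,1-q_b\}$. Then $\frac15\sum_bs_b^\alpha\le h(q)\le\sum_bs_b^\alpha$. Now take $q=q_t$. Suppose that $z_{tb}\ge-\beta s_b^{\alpha-1}/16$ whenever $q_b\le1/2$, and that $z_{tb}\le\beta s_b^{\alpha-1}/16$ whenever $q_b>1/2$. Then*
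$$\mathcal S_t\le\frac8\beta\sum_bs_b^{2-\alpha}z_{tb}^2.$$

### 4.2 Regret Analysis

In the next two lemmas, expectations are conditional on the history before the block. Write $L_b=\sum_t\langle\ell_b,\nu_t\rangle$ and $R_b=\sum_t\langle\ell_{A_t}-\ell_b,\nu_t\rangle$ for the sums over the block.

The first lemma says that the new credit $Y_b$ is paid for in expectation, and that it is large if $b$ was beaten in this block.

**Lemma 5.** *Under (S1)–(S3), for all $b,c\in\Pi$,*
$$\mathbb E[R_b+Y_b]\le X_b+C_0\Gamma, \tag{6}$$
$$2Y_b\ge L_b-L_c-(1+\zeta_b+\zeta_c)S. \tag{7}$$
*Inequality (6) also holds if the block is stopped after a fixed number of rounds and $Y_b\ge0$ is computed at that time.*

*Proof.* Let $\Psi_t(Z)=\min_q\{\langle q,Z\rangle-\beta_th(q)\}$, with $\beta_0=2\beta$. The point $q_t$ has positive entries, because $h$ has infinite slope at the boundary. First-order optimality and $\beta_t\ge\beta$ give
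$$\Psi_t(Z_{t+1})\ge\Psi_t(Z_t)+\langle q_t,z_t\rangle-\mathcal S_t.$$
Evaluating the objective of $\Psi_{t-1}(Z_t)$ at $q_t$ gives $\Psi_t(Z_t)\ge\Psi_{t-1}(Z_t)+\beta h(q_t)/n$. Also $\Psi_t(Z)\le\min_cZ_c$, since $h$ vanishes at the vertices. For $\tau\le n$, telescoping yields
$$\sum_{t\le\tau}\langle q_t,z_t\rangle\le\min_cZ_{\tau+1,c}-\Psi_0(X)+\sum_{t\le\tau}\Big(\mathcal S_t-\frac{\beta h(q_t)}n\Big).$$
Subtract $\sum_{t\le\tau}\hat y_{tb}=Z_{\tau+1,b}+H_b-X_b$, take expectations, and apply (S1) and (S2). This gives
$$\mathbb E[R_b+Y_b]\le X_b+3\Gamma-\Psi_0(X).$$

By Lemma 4, $h(q)\le\sum_{b\ne a}q_b^\alpha+(1-q_a)^\alpha\le2\sum_{b\ne a}q_b^\alpha$. The weighted AM–GM inequality gives $4\beta x^\alpha\le xX_b+(4\beta)^{r+1}/X_b^r$ for $x\ge0$. Hence, by (5),
$$-\Psi_0(X)\le256^{r+1}\sum_{b\ne a}u(X_b)\le C_0\Gamma.$$
This proves (6).

For (7), the offsets $o_t$ cancel in differences, so
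$$Y_b\ge X_b-X_c+L_b-L_c+M_b-M_c+H_c\ge L_b-L_c-H_b-(1+\zeta_b+\zeta_c)S.$$
Adding the inequality $Y_b\ge H_b$ completes the proof. ∎

The second lemma says that a single block with a gap makes the next block cheap, whatever the credits were before.

**Lemma 6.** *Fix $a^*\in\Pi$ and $\delta\in(0,1]$, and let $E$ be the event that $a^*$ leads the block by $\delta$. Let $\Gamma'$ be the value of $\Gamma$ in the next block. Then $\mathbb E[\Gamma'\mathbf 1_E]\le C_0K\kappa^2/\delta^r$.*

*Proof.* The next block has length $2n$, and step 1 omits the action with the least credit. So for every $e\in\Pi$,
$$\Gamma'\le1+2^r\sum_{b\ne e}u(W_b'). \tag{8}$$
Put $u_b=u(W_b+\Gamma)$ for $b\ne a$, and put $u_a=\Gamma$. These numbers are known before the block, and $\sum_bu_b\le2\Gamma$. For $b\ne a$, step 4 gives $2^ru(W_b')\le4^ru_b$.

Work on the event $E$, and let $\xi_b=1+\zeta_b+\zeta_{a^*}$. Call $b\ne a^*$ *good* if $\xi_bS\le\delta n/2$, and *bad* otherwise.

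- If $b$ is good, then (7) gives $W_b'\ge\delta n/8$, so $2^ru(W_b')\le\kappa^2(16/\delta)^r$.
- If $b$ is bad, then $\Gamma=K\kappa^2(n/S)^r\le K\kappa^2(2\xi_b/\delta)^r$.

If $a$ is not bad, apply (8) with $e=a^*$. If $a$ is bad, apply it with $e=a$, which gives $\Gamma'\le1+4^r\Gamma=1+4^ru_a$. In both cases,
$$\Gamma'\le1+K\kappa^2\Big(\frac{16}\delta\Big)^r+4^r\sum_{b\text{ bad}}u_b\le1+\frac{K\kappa^2}{\delta^r}\Big(16^r+8^r\sum_b\frac{u_b}\Gamma\xi_b^r\Big).$$
By (S3), $\mathbb E\xi_b^r\le25$, and the lemma follows. ∎

**Proof of Theorem 2 for $r\in\{1,2\}$, given (S1)–(S3).** Since $X_b\le W_b+\Gamma$, inequality (6) and step 4 imply
$$\mathbb E[R_b+2W_b']\le2W_b+C_0\Gamma.$$
Sum this over the blocks that are not short, stopping the last one at time $T$. The credits start at zero and remain nonnegative. So these blocks contribute at most $C_0\sum_j\mathbb E\Gamma_j$ to the regret, where $\Gamma_j$ is the value of $\Gamma$ in block $j$.

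The short blocks and the first term of this sum contribute at most $C_0K\kappa^2$. For each later term, (5) and Lemma 6 give
$$\mathbb E\Gamma_{j+1}\le C_0K\kappa^2\big(f_r(2^j,\delta_j)+f_r(2^j,0)\mathbb P(E_j^c)\big).$$
Summing over $j<\lfloor\log_2T\rfloor$ proves the theorem. ∎

## 5. Locally Observable Games

### 5.1 Surrogate Losses and Games of Order One

A locally observable game can simulate one round of a bandit problem on $\Pi$. The simulation preserves loss differences and incurs no additional expected loss.

**Lemma 7.** *Suppose that $r\le1$, and let $p\in\mathcal P_\Pi$. There are a vector $o\in\mathbb R^d$ and a randomized procedure that takes $b\in\Pi$, plays an action $A$, and converts its feedback into a number $y\in[0,\kappa]$. For every outcome distribution $\nu$,*
$$\mathbb E[y\mid b]=\langle\ell_b-o,\nu\rangle,\qquad\sum_bp_b\,\mathbb E[\langle\ell_A-\ell_b,\nu\rangle\mid b]\le0.$$

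*Proof.* First fix a rooted spanning tree, and let $\pi_b(c)=2\max_\varphi|G_b(c,\varphi)|/\kappa$. By (2), $\sum_c\pi_b(c)\le1$. With probability $\pi_b(c)$, play $c$ and output $\kappa/2+G_b(c,\Phi_{cx})/\pi_b(c)$. With the remaining probability, play $b$ and output $\kappa/2$. The first property holds for every tree, and hence for every mixture of trees.

Suppose that no two actions of $\Pi$ are tied under $\nu$. By (F1), each suboptimal action of $\Pi$ has a strictly better neighbor. Choosing such neighbors as parents defines a rooted tree. For this tree, every $c$ with $\pi_b(c)>0$ satisfies $\langle\ell_c,\nu\rangle\le\langle\ell_b,\nu\rangle$, because $\ell_c$ lies on a segment between two loss vectors on the path from $b$. So the second property holds at $\nu$.

There are finitely many trees, so by continuity every $\nu\in\mathcal P_d$ has a tree with the second property. The minimax theorem gives one mixture of trees that works for all $\nu$. ∎

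**Sampling rule for $r=1$.** Let $\gamma=\Gamma/(Kn)=\kappa^2/S$ and $p_{tb}=(1-K\gamma)q_{tb}+\gamma$. Draw $B_t\sim p_t$, and run the procedure of Lemma 7 for $p_t$ on input $B_t$ to obtain $y_t$. Set
$$\hat y_{tb}=\frac{y_t\mathbf 1[B_t=b]}{p_{tb}},\qquad\eta_{tb}=\frac\gamma{p_{tb}}.$$

**Verification.** Property (S1) follows from Lemma 7.

For (S2), inequality (5) gives $p_{tb}\ge\max\{q_{tb}/2,\gamma\}$. By Lemma 7, the difference of the first two terms is at most $K\gamma$. The bonus term is at most $2K\gamma$. Together they contribute at most $3\Gamma/n$.

We have $z_{tb}\ge-1$ for all $b$, and $z_{tb}\le4\kappa\le\beta/16$ when $q_{tb}>1/2$. So Lemma 4 applies. Since $\mathbb E_tz_{tb}^2\le\kappa^2/p_{tb}+1\le4\kappa^2/s_b$,
$$\mathbb E_t\mathcal S_t\le\frac{32\kappa^2}\beta\sum_b\sqrt{s_b}\le\frac{160\kappa^2h(q_t)}\beta\le\frac{\beta h(q_t)}n.$$

For (S3), note that $0\le\hat y_{tb}/S\le\kappa/(\gamma S)\le1$ and $\mathbb E_t(\hat y_{tb}/S)^2\le\eta_{tb}/S$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
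$$\mathbb E_t\exp\Big(\frac{\pm(\hat y_{tb}-\mathbb E_t\hat y_{tb})-\eta_{tb}}S\Big)\le1.$$
Thus $\mathbb E\exp((|M_b|-H_b)/S)\le2$. It follows that $\mathbb P(\zeta_b>x)\le2e^{-x}$ and $\mathbb E\zeta_b^2\le4$. This completes Theorem 2 for $r=1$.

**Proof of Corollary 3.** Halve the losses so that they lie in $[0,1]$. The observed loss can then serve as $y_t$, with $\kappa=1$ and $o_t=0$. The analysis above gives (3) with factor $C_0K$.

If $\Delta_j\le x$, then some arm has a block average exceeding the minimum over the other arms by an amount in $[0,x]$. Conditioning on the other fees shows that this has probability at most $2x/\sigma$ per arm. So $\mathbb P(\Delta_j\le x)\le2Kx/\sigma$, and the proof of Theorem 1(a) applies. ∎

### 5.2 Games of Order Zero

When $r=0$, the learner can compare its current action with all neighbors at no cost. It therefore stays with that action while the credit lasts, and it plays each neighbor with a small probability that grows as the neighbor catches up. If a neighbor does catch up, these plays have earned $\Omega(\sqrt n)$. This pays for one run of Algorithm 1 from zero credit, which selects a new action. Appendix C gives the algorithm and proves Theorem 2 for $r=0$.

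## 6. Globally Observable Games

Fix a rooted spanning tree, and let $\pi(c)=\max_{b,\varphi}|G_b(c,\varphi)|/\kappa$. A *probe* plays $c$ with probability $\pi(c)$ and outputs the vector $y=(G_b(c,\Phi_{cx})/\pi(c))_b$. With the remaining probability it plays any action and outputs zero. By (2), $|y_b|\le\kappa$ and $\mathbb E_ty_b=\langle\ell_b-\ell_{\mathrm{root}},\nu_t\rangle$.

**Sampling rule for $r=2$.** Set $\eta_t=0$ and
$$\rho_t=\frac{\beta h(q_t)/2+\Gamma}n.$$
With probability $\rho_t$, probe and set $\hat y_t=y/\rho_t$. Otherwise draw $A_t\sim q_t$ and set $\hat y_t=0$. Since $h\le K^{1/3}$, we have $\rho_t\le34\bar\Gamma/n\le1$.

**Verification.** Property (S1) is immediate.

For (S2), the AM–GM inequality, $\Gamma\ge1$ and Lemma 4 give $n\rho_t\ge\sqrt{2\beta h(q_t)}\ge\sqrt{2\beta/5}\,s_b^{1/3}$. Since $\beta^{3/2}=512\kappa n$, we obtain $|z_{tb}|\le\kappa/\rho_t\le\beta s_b^{-1/3}/16$. Lemma 4 now gives
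$$\mathbb E_t\mathcal S_t\le\frac{8\kappa^2}{\beta\rho_t}\sum_bs_b^{4/3}\le\frac{200\kappa^2h(q_t)^2}{\beta\rho_t}\le\frac{400\kappa^2n\,h(q_t)}{\beta^2}\le\frac{\beta h(q_t)}{2n}.$$
Probing adds at most $\rho_t$ to the expected loss, so (S2) holds.

Finally, $\rho_t\ge\Gamma/n$ implies $\mathbb EM_b^2\le\kappa^2n^2/\Gamma=S^2/K$, which gives (S3). This completes Theorem 2 for $r=2$.

## 7. Concluding Remarks

In every learnable finite game, and for every fixed sequence, polylogarithmic regret fails only on a null set of perturbations. The exponent of $\log T$ is the order of the game, and it is attained by an algorithm that also has the usual BOBW guarantees.

Several questions remain. The almost-everywhere bounds leave a gap of $(\log\log T)^{O(1)}$. We have not optimized the dependence on the size of the game, and our stochastic bound uses the minimum gap where Tsuchiya, Ito & Honda (2024) have action-wise gaps. All our guarantees concern pseudo-regret, and the optimal high-probability rates may have different logarithmic factors.

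## Appendix A. Additional Related Work

**Intermediate environments.** Seldin & Slivkins (2014) study adversarial bandits in which one arm eventually keeps a linear cumulative lead. Zimmert & Seldin (2021) treat environments with a self-bounding constraint. Both conditions refer to a fixed best action, whereas Theorem 2 allows a different one in every block.

**Smoothed analysis.** Model (1) follows Spielman & Teng (2004) in perturbing an instance once. Smoothed models of online learning usually add fresh randomness in every round (Rakhlin et al., 2011; Kannan et al., 2018; Haghtalab et al., 2021), which does not remove near ties. Inequality (4) is a winner-gap estimate in the style of Beier & Vöcking (2006). With full information, the stabilizing effect of a single perturbation is familiar from Kalai & Vempala (2005). The case $\sigma=1$ is a Bayesian stochastic problem, for which the $\log^2T$ rate in bandits goes back to Lai (1987).

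**Tools.** Negative regret is used in the BOBW algorithms of Bubeck & Slivkins (2012) and Auer & Chiang (2016). Lattimore (2015) and Dann et al. (2023) favor one action at the expense of the others. Tsallis regularization comes from Audibert & Bubeck (2009) and Zimmert & Seldin (2021). Complement terms are used by Zimmert et al. (2019) and Tsuchiya, Ito & Honda (2024). Agarwal et al. (2017) obtain negative terms from increasing learning rates. Our bonus is that of Exp3.P (Auer et al., 2002), used here also to certify credit. Section 6 balances stability, penalty and exploration cost in the spirit of Tsuchiya & Ito (2024). Lemma 7 adapts the water transfer and minimax arguments of Lattimore & Szepesvári (2019, 2020b).

## Appendix B. Proof of Lemma 4

Let $\phi(x)=x^\alpha+(1-x)^\alpha-1$, which is symmetric about $1/2$. For $s\le1/2$,
$$s^\alpha\ge\phi(s)\ge s^\alpha-s\ge(1-2^{-1/3})s^\alpha\ge s^\alpha/5.$$
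This proves the first claim.

For the second claim, maximize over each coordinate separately. By symmetry, assume $q_b=s\le1/2$, and write $z=z_{tb}$. For $0<x<2s$,
$$-\phi''(x)\ge\tfrac29(2s)^{\alpha-2}\ge s^{\alpha-2}/16.$$
The function $x\mapsto(s-x)z-\beta D_{-\phi}(x,s)$ is concave on $[0,1]$. If $2s<1$, its derivative at $2s$ is at most $-z-\beta s^{\alpha-1}/16\le0$. Its maximum is therefore attained in $[0,2s]$. On this interval it is at most
$$(s-x)z-\frac{\beta s^{\alpha-2}}{32}(x-s)^2\le\frac{8s^{2-\alpha}z^2}\beta.$$
Summing over the coordinates proves the claim. ∎

## Appendix C. Deferred Proofs for Games of Order Zero

### C.1 Ingredients

**Reset routine.** A game of order zero is locally observable, so we may run Algorithm 1 with $r=1$ and all credits zero. Then $\Gamma\lesssim\sqrt n$ and $S\lesssim\sqrt n$. By Lemma 5, there is a game-dependent constant $B$ such that
$$\mathbb E[R_b+Y_b]\le B\sqrt n,\qquad2Y_b\ge L_b-L_c-B\sqrt n(1+\zeta_b+\zeta_c). \tag{9}$$
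The first bound also holds if the routine is stopped after a fixed number of rounds. For short blocks, put $Y=\zeta=0$ and enlarge $B$ so that (9) still holds.

**Comparison with neighbors.** Let $a,c\in\Pi$ be distinct. By (F1) and Farkas' lemma, there are numbers $m_b\ge0$ with
$$\ell_c-\ell_a\ge\sum_{b\sim a}m_b(\ell_b-\ell_a)\quad\text{entrywise}. \tag{10}$$
They are not all zero, since $\ell_c\ge\ell_a$ would confine $\mathcal C_c$ to the boundary of $\mathcal P_d$. Choose $\Lambda\ge1$ so that $1/\Lambda\le\sum_bm_b\le\Lambda$ for all pairs $(a,c)$.

**Free estimates.** A uniformly random action of $N_a$ gives bounded unbiased estimates of $g_{tb}=\langle\ell_b-\ell_a,\nu_t\rangle$ for all $b\sim a$ at once. If such an action is played with probability at least $1/2$, importance weighting gives estimates $z_{tb}$ with $\mathbb E_tz_{tb}=g_{tb}$ and $|z_{tb}|\le\kappa_0$. Here $\kappa_0$ depends only on the game.

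### C.2 Algorithm

Set $\theta=\max\{10\kappa_0,24KB\}$. The state is an action $a\in\Pi$ and a number $W\ge0$, initially $W=0$. A block of length $n$ produces the next state $(a',W')$ in one of two ways.

**Reset block**, used if $W<2\Lambda\theta\sqrt n$. Run the reset routine. Choose $a'\in\arg\min_bY_b$, and set $2W'=\min_{b\ne a'}Y_b$.

**Watch block**, used otherwise. Set $a'=a$, and put
$$\omega=\frac{\theta^3n^{3/2}}{8K},\qquad\omega_t=\omega(2-t/n),\qquad Z_{1b}=W/\Lambda\quad(b\sim a).$$
In round $t$, play each neighbor $b$ with probability $q_{tb}=2\omega_t/Z_{tb}^3$. Otherwise play a uniformly random action of $N_a$. Update $Z_{t+1,b}=Z_{tb}+z_{tb}$.

Raise an *alarm* as soon as some $Z_{t+1,b}<\theta\sqrt n$. After an alarm, finish the block with the reset routine and set $W'=0$. If there is no alarm, set $2W'=W+\min_bZ_{n+1,b}/\Lambda$.

Before an alarm we have $q_{tb}\le1/(2K)$, so the rule is well defined. All $Z_{tb}$ stay positive, including at the alarm.

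### C.3 Proof of Theorem 2 for $r=0$

**Step 1. A watch block pays for its alarm.** Let $P_t=\omega_{t-1}\sum_{b\sim a}Z_{tb}^{-2}$. Before an alarm, $|z_{tb}|\le Z_{tb}/2$. Taylor's theorem and $96\kappa_0^2\le\theta^2$ give
$$\mathbb E_tP_{t+1}\le\omega_t\sum_b\Big(\frac1{Z_{tb}^2}-\frac{2g_{tb}}{Z_{tb}^3}+\frac{48\kappa_0^2}{Z_{tb}^4}\Big)\le P_t-\sum_bq_{tb}g_{tb}.$$
The last sum is the expected regret against $a$ in round $t$.

Let $\tau$ be the round of the alarm, the end of the block, or the horizon, whichever comes first. The expected regret against $a$ up to $\tau$ is at most $P_1-\mathbb EP_{\tau+1}$. We have $P_1\lesssim n^{3/2}/W^2$. At an alarm,
$$P_{\tau+1}\ge\frac\omega{\theta^2n}\ge3B\sqrt n\ge B\sqrt n+B\sqrt{2n}.$$
By (9), this covers the rest of the block and the following reset block.

For $c\ne a$, inequality (10) and optional stopping give
$$\mathbb E\sum_{t\le\tau}\langle\ell_c-\ell_a,\nu_t\rangle\ge\sum_bm_b\,\mathbb E[Z_{\tau+1,b}-W/\Lambda]\ge\frac{\mathbb E\min_bZ_{\tau+1,b}}\Lambda-W.$$

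**Step 2. Summing over blocks.** Let $I$ indicate that the previous block raised an alarm. For $c\in\Pi$, define
$$V_c=2W\mathbf 1[c\ne a]+B\sqrt n\,I,$$
and let $V_c'$ be the same quantity for the next block. Step 1 handles watch blocks, and (9) handles reset blocks. In both cases, given the history before the block,
$$\mathbb E[R_c+V_c']\le V_c+\chi,\qquad\text{where}\quad0\le\chi\lesssim(1-I)\min\{\sqrt n,\ n^{3/2}/W^2\}.$$
Telescoping gives $\mathsf{Reg}_T\le\sum_{j\le\lfloor\log_2T\rfloor}\mathbb E\chi_j$, with $\chi_0\lesssim1$.

**Step 3. A gap produces credit.** Suppose that $a^*$ leads the block by $\delta$ and that there is no alarm. We claim that
$$W'\ge\frac{\delta n}{4\Lambda}-\xi\sqrt n, \tag{11}$$
for a random variable $\xi\ge0$ with $\mathbb E\xi^2\lesssim1$.

In a reset block, $2W'\ge\min_{b\ne a^*}Y_b$, so (9) and (S3) prove the claim.

In a watch block, let $M=\max_b|\sum_{t\le\tau}(z_{tb}-g_{tb})|$, so that $\mathbb EM^2\le K\kappa_0^2n$. There are two cases.

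- If $a^*=a$, then $Z_{n+1,b}\ge\delta n-M$ for every neighbor $b$. Hence $2W'\ge(\delta n-M)/\Lambda$.
- If $a^*\ne a$, then (10) gives a neighbor $b$ with $\sum_tg_{tb}\le-\delta n/\Lambda$. Since $Z_{n+1,b}>0$, we obtain $2W'\ge W\ge\delta n-\Lambda M$.

This proves (11).

On $E_j$, therefore, one of three things happens. Block $j$ raises an alarm, in which case $\chi_{j+1}=0$. Or $W'\ge\delta_jn/(8\Lambda)$, in which case $\chi_{j+1}\lesssim1/(\delta_j^2\sqrt n)$. Or $\xi\ge\delta_j\sqrt n/(8\Lambda)$, which has probability $\lesssim1/(\delta_j^2n)$. Since always $\chi_{j+1}\lesssim\sqrt n$,
$$\mathbb E\chi_{j+1}\lesssim f_0(2^j,\delta_j)+f_0(2^j,0)\mathbb P(E_j^c).$$
Together with Step 2, this proves the theorem. ∎

## Appendix D. Deferred Proofs of the Lower Bounds

### D.1 A Family of Instances near a Tie

Let $N$ be $\emptyset$, $N_a$, $N_{ab}$ or $[k]$ when $r$ is $0$, $1$, $2$ or $\infty$, respectively. Choose the neighbors $(a,b)$ so that $N$ does not observe them. Put $g(\nu)=\langle\ell_b-\ell_a,\nu\rangle$.

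The vector $\ell_b-\ell_a$ lies outside the span of the all-ones vector and the vectors $(\mathbf 1[\Phi_{cx}=\varphi])_x$ with $c\in N$ and $\varphi\in\Sigma$. So some $v$ orthogonal to this span has $g(v)=1$. Moving along $v$ does not change the feedback distribution of any action in $N$.

Take $\nu_0$ in the relative interior of $\mathcal C_a\cap\mathcal C_b$. Its entries are positive, because $g$ takes both signs on $\mathcal P_d$. By (F2), every action outside $N_{ab}$ is strictly suboptimal at $\nu_0$. So there are $\epsilon\in(0,1]$ and a ball $U\subset\mathcal P_d$ around $\nu_0$ on which all entries are at least $\epsilon$ and every $c\notin N_{ab}$ is worse than both $a$ and $b$ by at least $\epsilon$.

For $c\in N_{ab}$, write $\ell_c=\ell_a+\theta_c(\ell_b-\ell_a)$. For other actions, put $\theta_c=1$. Then, for $\nu\in U$,
$$\langle\ell_c-\ell_a,\nu\rangle\ge\theta_cg(\nu)+\epsilon\mathbf 1[c\notin N_{ab}],\qquad\langle\ell_c-\ell_b,\nu\rangle\ge-(1-\theta_c)g(\nu). \tag{12}$$

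Consider two fixed sequences in $U$ that differ by $\delta v$ in every round. Let $n_t$ be the expected number of plays outside $N$ in the first $t$ rounds under the first sequence. The chain rule, data processing and $\mathrm{KL}\le\chi^2$ bound the divergence between the two laws of the learner's history:
$$\mathrm{KL}\le\epsilon^{-1}\|v\|_2^2\,\delta^2n_t. \tag{13}$$

We restrict $\mu$ to the cylinder of points $\nu_0+z+\xi v$, where $\sum_xz_x=g(z)=0$, $\|z\|_2\le\xi_0$ and $|\xi|\le\xi_0$. Here $\xi_0\in(0,1]$ is small enough that the cylinder lies in $U$. The cylinder has positive probability, and within it $\xi$ is uniform given $z$.

Fix $z$, put $s=\sigma\xi$ and $s_0=\sigma\xi_0$, and write $R_T(s)$ for the regret. All bounds below are uniform in $z$.

### D.2 Proof of Theorem 1(b), and of Theorem 1(c) for $r\in\{1,\infty\}$

Let $\lambda_t=\nu_0$ for all $t$. The regret is then nonnegative for every $\mu$. On the cylinder, $\nu_t\in U$ and $g(\nu_t)=s$.

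For $0<s\le s_0$, put $Q(s)=R_T(s)+R_T(-s)$. The Bretagnolle–Huber inequality states that $\mathbb E_P\theta+\mathbb E_{P'}(1-\theta)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any random variable $\theta\in[0,1]$. With (12) and (13), it gives a game-dependent constant $C_1$ such that
$$Q(s)\ge\frac s2\sum_{t=1}^Te^{-C_1s^2n_t},$$
where $n_t$ is computed under $s$.

- If $r=\infty$, then $n_t=0$, so $Q(s)\ge sT/2$.
- If $r=0$, then $n_t\le t$, so $Q(s)\gtrsim1/s$ for $s\ge T^{-1/2}$.
- If $r\in\{1,2\}$, then (12) shows that each play outside $N$ costs $\gtrsim s^{2-r}$. Hence $Q(s)\ge\frac{sT}2e^{-C_2s^rQ(s)}$ for some game-dependent $C_2\ge2$. Using $xe^x\le e^{2x}$, we obtain
$$Q(s)\ge\frac{\log(s^{r+1}T)}{2C_2s^r}.$$

Substituting these bounds into $\mathbb E_\mu\mathsf{Reg}_T(\mu)\gtrsim\inf_zs_0^{-1}\int_0^{s_0}Q(s)\,ds$ proves part (b).

For $r=1$ and $r=\infty$, the same bounds show that, for every $s$, at least one of $s$ and $-s$ has the positive limit superior claimed in part (c). Such points form a set of positive measure. ∎

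### D.3 Proof of Theorem 1(c) for $r=2$

**The sequence.** Let $J_1=8$ and $J_{p+1}=2^{2J_p}$. For each $J=J_p$, the blocks $J,\dots,2J-1$ form a *sweep* with step $\eta=s_0/J$. In block $j$ of this sweep, set
$$\lambda_t=\nu_0-\frac{(j-J)\eta}{1-\sigma}\,v.$$
Outside the sweeps, set $\lambda_t=\nu_0$. Decrease $\xi_0$, depending on $\sigma$, so that every $\lambda_t$ lies in $\mathcal P_d$.

For $s\in[0,s_0]$, every $\nu_t$ lies in $U$. We have $g(\nu_t)=s-(j-J)\eta$ during the sweep, and $g(\nu_t)=s$ outside the sweeps. All earlier sweeps end before round $J$.

**Two nearby perturbations.** Fix a large $J=J_p$ and some $s\in[8\eta,s_0)$. Define $i$ by $(i+1)\eta\le s<(i+2)\eta$, and let $T$ be the last round of block $J+i$. Then $2^J\le T\le2^{2J}$.

Write $g_t=g(\nu_t)$ under $s$. For $J\le t\le T$ we have $g_t\ge\eta$, and $g_t\le(l+2)\eta$ if $t$ lies in block $J+i-l$. Therefore
$$\sum_{t=J}^Tg_t\le\eta2^{J+i}\sum_{l\ge0}(l+2)2^{-l}\le6\eta T.$$
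Under $s'=s-8\eta$, the corresponding values $g_t'=g_t-8\eta$ satisfy
$$g_t'\ge-7\eta,\qquad\sum_{t=J}^Tg_t'\le-2\eta T+8.$$

Let $\Theta=\sum_{t=J}^T\theta_{A_t}$. Apply (12) with comparator $a$ under $s$ and comparator $b$ under $s'$, and bound the rounds before $J$ trivially. This gives
$$R_T(s)\ge\eta\,\mathbb E_s\Theta+\epsilon n_T-2J,\qquad R_T(s')\ge2\eta T-7\eta\,\mathbb E_{s'}\Theta-2J. \tag{14}$$

Suppose that $R_T(s)\le\epsilon'J^2$, for a small constant $\epsilon'>0$. By (14), $n_T\le(\epsilon'J^2+2J)/\epsilon$ and $\mathbb E_s\Theta=O(J^3)=o(T)$. The two environments differ by $8s_0v/J$ in every round. So for $\epsilon'$ small enough and $J$ large, (13) bounds their divergence by $1/200$.

Pinsker's inequality now gives $\mathbb E_{s'}\Theta\le T/20+o(T)\le T/7$. By (14),
$$R_T(s')\ge\eta T-2J\ge\epsilon'J^2.$$
Thus at least one of $s$ and $s-8\eta$ has regret at least $\epsilon'J^2$ at time $T$.

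**Conclusion.** Let $\Xi_p$ be the set of $s\in[0,s_0]$ such that $R_T(s)\ge\epsilon'J_p^2$ for some $T\in[2^{J_p},2^{2J_p}]$. We have shown that $\Xi_p\cup(\Xi_p+8\eta)$ covers $[8\eta,s_0)$. Hence $\Xi_p$ has Lebesgue measure at least $s_0/3$ for all large $p$.

By the reverse Fatou lemma, the set of $s$ lying in infinitely many $\Xi_p$ has measure at least $s_0/3$. Since $J_p\ge\frac12\log_2T$, each such $s$ satisfies $\limsup_TR_T(s)/\log^2T>0$. Integrating over $z$ completes the proof of Theorem 1. ∎
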